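# Which Clocks Admit Policy Improvement? A Dichotomy for Information-Time Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for Reinforcement Learning with Verifiable Rewards (RLVR) reweight the policy gradient using statistics of the current policy. InfoPPO discounts by the policy's own entropy, freezes this clock for one update, and then recomputes it. We determine when such a procedure has a long-run guarantee. For bounded smooth advantage rules we prove a dichotomy. If the rule is integrable, training ascends one fixed objective, and distorting the advantage by $\delta$ never costs more than $4\delta$ in accuracy. Otherwise, its log-linear training dynamics approximate every vector field, and an arbitrarily small fraction of added prompts can drive any model on any task to any prescribed parameters. The entropy clock falls in the second case for every discount $\gamma<1$: with exact gradients and two-token responses, accuracy can fall from 99% to 1% and stay there. The same holds for entropy-weighted tokens, length-normalized GRPO, and the usual implementation of discounting. For the entropy clock with total discount $\delta$, the fastest collapse takes training time $\Theta(\delta^{-2})$. Apart from fixed token costs, the only integrable local clock is the surprisal of the sampled token. It admits a length-independent improvement bound with no penalty for recomputing the clock.

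## 1 Introduction

Long reasoning traces make per-token discounting hard to use, because little of the terminal reward reaches the early tokens. Zeng et al. (2026) address this with InfoPPO, which measures elapsed time by accumulated predictive entropy. They prove a policy-improvement bound for a fixed clock. Their clock, however, is computed from the policy, so every update changes the objective. They bound the effect of one recomputation and add these bounds over iterations. The sum grows with the length of the run, which leaves open whether the procedure improves anything in the end. They also ask which other information densities could replace entropy.

The difficulty is shared by much of RLVR. Token weights, normalizers and discounts are computed from the current policy and then treated as constants during differentiation. One might expect that a small change to the advantage can cause only a small loss of accuracy. We show that this depends on whether the expected update is the gradient of some function. The size of the change does not decide it.

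Our main result is a dichotomy for all bounded smooth advantage rules. An integrable rule is protected by a potential, uniformly over models, response lengths and training times. Every other rule can produce arbitrary dynamics and lose almost all accuracy. The proof first builds a persistent rotation in two parameters. It then couples this rotation to the model through a ratchet made of rare prompts, so that each turn moves the model slightly further against its own gradient.

We then apply the dichotomy to information time. We classify the integrable clocks and show that InfoPPO's one-step certificate can be chained from any policy to any other. We determine the order of the training time for which the entropy clock is safe. Finally, we show that replacing entropy by surprisal, an alternative that Zeng et al. set aside, gives monotone improvement across iterations.

## 2 Related Works

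**Reweighted Policy Gradients.** RLVR methods select tokens by entropy (Wang et al., 2025), discount by entropy (Chawla et al., 2026; Zeng et al., 2026), and normalize by length and group statistics (Shao et al., 2024). Liu et al. (2025) identified the length bias of GRPO. Davis and Recht (2025) showed that several group-based updates ascend a transform of the success probability; these are examples of our integrable case. The closest negative result is due to Nota and Thomas (2020), following Thomas (2014). They showed that the commonly implemented discounted update is not a gradient and can converge to a worst policy. Our theorem treats all bounded smooth rules and characterizes their possible dynamics. It gives a loss of nearly the whole reward range at horizon two, however small the distortion.

**Policy-Dependent Objectives and Cyclic Dynamics.** Fixed transition-dependent discounts are covered by White (2017). Retraining against an objective that depends on the current model is studied in performative prediction (Perdomo et al., 2020). Zykova-Myzina et al. (2026) note that a step on a frozen entropy reward can lower the true objective, and Cao and Wang (2026) exhibit a cycle of policy iteration in a time-inconsistent MDP. Smale (1976) and Andrade et al. (2021) proved universality for other dynamics. Our density proof uses the ridge-function argument of Leshno et al. (1993). Theorem 4.5 follows the idea of Carathéodory's (1909) accessibility principle and resembles the voting theorems of McKelvey (1976) and Schofield (1978).

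## 3 Preliminaries

**Markov Decision Process.** The vocabulary $\mathcal V$ is finite and contains EOS and at least one other token. A response $\tau=(a_0,\dots,a_{|\tau|-1})$ ends at its first EOS or at length $T\ge2$. The state $s_i$ is the prefix before $a_i$. For a single prompt, $\Pi$ denotes the set of full-support policies, which is a product of open simplices.

A *task* is a finite set of prompts $x$, with positive weights $\mu_x$ summing to one and verifiers $R_x(\tau)\in\{0,1\}$. Its accuracy is $J=\sum_x\mu_x\mathbb E[R_x]$. When we add prompts, we postpone renormalizing the weights, since this only rescales training time.

A *model* is a softmax policy $\pi_\theta$ whose logits are smooth in $\theta\in\mathbb R^d$. It is *log-linear* if they are affine in $\theta$.

**Information Clocks.** A *local clock* is a smooth discount $g(p,a)\in(0,1]$ depending on the next-token distribution $p$ and the sampled token $a$. Write

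$$\Gamma_\pi(i,j)=\prod_{i\le l<j}g\big(\pi(\cdot|s_l),a_l\big),\qquad \eta_\pi(\pi')=\mathbb E_{\pi'}\big[R\,\Gamma_\pi(0,|\tau|)\big].$$

Thus $\eta_\pi(\pi')$ is the return of $\pi'$ under the clock frozen at $\pi$. The surrogate $L_\pi(\pi')$ is its first-order expansion at $\pi'=\pi$ in the probabilities $\pi'(a|s)$.

Token time is $g=\gamma$. The *entropy clock* of InfoPPO is

$$g=\gamma^{\rho}=e^{-\kappa\mathcal H(p)},\qquad \rho=\mathcal H(p)/\mathcal H_{\max},\qquad \kappa=\log(1/\gamma)/\mathcal H_{\max}.$$

We hold $\mathcal H_{\max}\ge\log|\mathcal V|$ fixed.

**Advantage Estimation.** A clock gives two ways to weight $\nabla\log\pi(a_i|s_i)$:

$$A_i^{\rm full}=R\,\Gamma_\pi(0,|\tau|),\qquad A_i^{\rm tail}=R\,\Gamma_\pi(i,|\tau|).$$

The first gives the gradient of the frozen-clock return, which Zeng et al. analyze. The second omits the prefix discount, as PPO implementations do. With an exact critic and token terms summed, it gives the expected first gradient step of the InfoPPO loss for every trace parameter. Indeed, later TD residuals have conditional mean zero, baselines contribute nothing, and clipping is inactive at ratio one.

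## 4 Methodology

We first prove the dichotomy for general advantage rules. We then classify clocks and other common rules, study the entropy clock in detail, and give the improvement theorem for surprisal.

### 4.1 A Dichotomy for Advantage Rules

**Definition 4.1.** An *advantage rule* assigns to each verifier $R$, response $\tau$ and position $i$ a smooth function $A_i(R,\tau;\pi)$ of $\pi\in\Pi$, with $|A_i|\le\bar A<\infty$. Its update form and training flow are

$$\omega_R=\sum_\tau\pi(\tau)\sum_iA_i\,d\log\pi(a_i|s_i),$$

$$\dot\theta=F(\theta)=\sum_x\mu_x\,\mathbb E_{\pi_\theta}\Big[\sum_iA_i\nabla\log\pi_\theta(a_i|s_i)\Big].$$

We require the rule to reinforce a correct answer in one elementary case. A *gate prompt with logit $u$* accepts only the immediate EOS. Its root EOS logit is $u$, and all its other logits are zero. On such a prompt $\omega_R=k(u)\,du$, and we require $k>0$.

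The rule is *integrable* if $d\omega_R=0$ for every $R$. It has *distortion at most $\delta$* if $|A_i-(R(\tau)-b(s_i))|\le\delta$ for some baseline $b$, which may depend on $R$ and $\pi$.

Both entropy-clock rules have distortion at most $1-\gamma^T$.

**Theorem 4.2 (Dichotomy).** Fix an advantage rule.

**(a)** Suppose it is integrable. Then there are functions $\Phi_R$ on $\Pi$ such that, for every task and model, $F=\nabla\Phi$ with $\Phi=\sum_x\mu_x\Phi_{R_x}$. Adding parameters and prompts of total weight $\varepsilon$ can never bring this $\Phi$ more than $4\bar A\varepsilon$ below its initial value. If the distortion is at most $\delta$, then on every task and model

$$J(\theta(t))\ge J(\theta(0))-4\delta\qquad\text{for all }t\ge0.$$

**(b)** Suppose it is not integrable. Then:

1. For every $d$ and every closed ball in $\mathbb R^d$, positive multiples of the fields $F$ of log-linear instances are $C^1$-dense among all $C^1$ vector fields on the ball.
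2. Take any task, any model, any $\theta_{\rm start},\theta_{\rm goal}\in\mathbb R^d$ and any $\varepsilon>0$. One can add two parameters, with suitable initial values, and finitely many log-linear prompts of total weight at most $\varepsilon$, so that training from $\theta_{\rm start}$ satisfies
$$\|\theta(t)-\theta_{\rm goal}\|<\varepsilon\qquad\text{for all sufficiently large }t.$$
3. For every $\varepsilon>0$, some log-linear instance starts with $J\ge1-\varepsilon$ and has $J\le\varepsilon$ at all sufficiently large times.

The proof is in Appendices A.1–A.3. Attracting hyperbolic cycles and horseshoes survive small $C^1$ perturbations, so (b1) yields limit cycles with two parameters and chaos with three.

Large gradients on the added prompts do not by themselves explain (b2). By (a), under an integrable rule such prompts can barely lower the objective, however large their gradients are.

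**Corollary 4.3.** In (b2), arrival within $\varepsilon$ of $\theta_{\rm goal}$ also occurs:

- with probability at least $1-\varepsilon$ for unbiased, locally bounded sampled updates with a small enough learning rate;
- for natural-gradient flow, with suitably chosen added prompts, provided $\omega_R=0$ when $R\equiv0$.

The proof is in Appendix A.3.

### 4.2 Classification of Information Clocks

**Theorem 4.4.**

1. The rule $A^{\rm full}$ is integrable if and only if $g(p,a)=c_a\,p(a)^\beta$ for constants $c_a\in(0,1]$ and $\beta\ge0$.
2. The rule $A^{\rm tail}$ is integrable only if $g(p,a)=1$ for all $p$ and all $a\ne{\rm EOS}$.
3. For a bounded, smooth, positive $w$, the token-weighted rule $A_i=w(\pi(\cdot|s_i))R$ is integrable if and only if $w$ is constant.
4. For group size at least two, the expected GRPO update without a KL term is integrable if the factor $1/|\tau|$ is removed, and is not integrable with it.

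The proof is in Appendix A.4. Part 1 says that an integrable clock charges a fixed cost for each token plus a multiple of its surprisal $-\log p(a)$. No nonconstant function of the next-token distribution alone qualifies, so no other uncertainty measure can repair the entropy clock. Part 2 includes ordinary discounting as usually implemented, even with $T=2$ and $\gamma=0.999$.

### 4.3 Policy Improvement on the Entropy Clock

Following Theorem 4.2 of Zeng et al., call a step $\pi\to\pi'$ *certified* if

$$L_\pi(\pi')-\eta_\pi(\pi)>\frac{4C\alpha^2}{(1-\gamma)^2},\qquad \alpha=\max_s\frac{D_{\rm TV}(\pi'(\cdot|s),\pi(\cdot|s))}{\rho_\pi(s)}.$$

Here $C$ is the largest absolute frozen-clock advantage of $\pi$. The next result needs no constructed task.

**Theorem 4.5.** Let $\gamma\in(0,1)$. Suppose the task has two prompts, each with an incorrect response and a correct response of at least two tokens. Then, for every $\alpha_0>0$, any full-support policy can be reached from any other by finitely many certified steps with $\alpha<\alpha_0$.

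The proof is in Appendix A.5. The one-step bound of Zeng et al. is valid, but satisfying it at every iteration places no restriction on the final policy. Collapse does, however, take time.

**Theorem 4.6.** Consider $A^{\rm full}$ with the entropy clock, and models whose logits have gradients of norm at most one.

1. If $\kappa\,\mathbb E\sum_i\mathcal H(\pi_\theta(\cdot|s_i))\le\delta$ throughout training, then for every $T$ and $\mathcal V$,
$$J(\theta(t))\ge J(\theta(0))-\delta-\delta^2t.$$
2. Let $T=2$ and $\delta=2\kappa\log|\mathcal V|$. For each $\varepsilon\in(0,1)$ there is $C'=C'(\varepsilon,|\mathcal V|)$ with the following property. For all sufficiently small $\delta>0$, some log-linear instance has $J(\theta(0))\ge1-\varepsilon$ and $J(\theta(t))\le\varepsilon$ for all $t\ge C'\delta^{-2}$. This part also holds for $A^{\rm tail}$.

The proof is in Appendix A.6. The safe training time is therefore set by the total discount, and token length plays no separate role.

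### 4.4 Surprisal-Time Policy Optimization

Take $g(p,a)=p(a)^\beta$ with $0<\beta\le1$. For $\beta=\kappa$, its log-discount at each state has the same conditional mean as that of the entropy clock. Define

$$\Psi(\pi)=\eta_\pi(\pi)=\sum_x\mu_x\sum_\tau R_x(\tau)\pi(\tau|x)^{1+\beta},\qquad \bar\rho_\pi(s)=1-\max_a\pi(a|s).$$

**Theorem 4.7.** For all full-support $\pi,\pi'$,

$$\Psi(\pi')-\Psi(\pi)\ge(1+\beta)\big(\eta_\pi(\pi')-\eta_\pi(\pi)\big).$$

If $D_{\rm TV}(\pi'(\cdot|s),\pi(\cdot|s))\le\alpha\bar\rho_\pi(s)$ at every state, then also

$$\eta_\pi(\pi')\ge L_\pi(\pi')-2\alpha^2/\beta^2.$$

Every sequence $\pi_0,\pi_1,\dots$ of frozen-clock improvements, with steps of any size, satisfies

$$J(\pi_n)\ge J(\pi_0)\exp\big(-\beta\,\mathbb E_{\pi_0}[-\log\pi_0(\tau|x)\mid R=1]\big)$$

for all $n$, provided $J(\pi_0)>0$.

The proof is in Appendix A.7. The surprisal clock keeps a length-independent trust-region bound, and each certified gain survives recomputation. By Theorem 4.4(2), the prefix discount must be kept in the update.

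## 5 Conclusion

A reweighted policy gradient either ascends a fixed objective or can be driven anywhere by a small fraction of the prompts. Among frozen local clocks, only fixed token costs and surprisal fall in the first class. The entropy clock falls in the second, with a worst-case safe time of order $\delta^{-2}$.

The collapse results are worst-case statements about shared parameters. They do not say that typical runs collapse, and they do not contradict the gains reported for InfoPPO. We have not analyzed learned critics, hard token masks, normalization across prompts, or repeated clipped steps on one batch. Whether real training runs excite the rotation used here is an empirical question.

## Appendix A. Mathematical Derivations

On a gate prompt, EOS has probability $q(u)=e^u/(e^u+|\mathcal V|-1)$, and $q'=q(1-q)$. Since $k(u)=\mathbb E[A_0(\mathbf 1\{a_0={\rm EOS}\}-q)]$,

$$0<k(u)\le2\bar A\,q'(u)\le Ke^{-|u|},\qquad K=2\bar A|\mathcal V|. \tag{1}$$

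A gate prompt with logit $v\cdot\theta+c$ has field $k(v\cdot\theta+c)\,v$.

### A.1 Proof of Theorem 4.2(a)

Since $\Pi$ is convex, $\omega_R=d\Phi_R$ for some $\Phi_R$. Hence $F=\nabla\Phi$, and $\Phi$ is nondecreasing along training.

For a tangent vector $v$ at $\pi$, put

$$\|v\|_\pi=\sum_s\Pr_\pi(\text{visit }s)\sum_a|v(s,a)|.$$

Then $|\omega_R(v)|\le\bar A\|v\|_\pi$. Let $J_R$ be the accuracy on one prompt. Baselines contribute zero to the form, so distortion at most $\delta$ gives $|(\omega_R-dJ_R)(v)|\le\delta\|v\|_\pi$.

Join any two policies by three line segments:

1. Move the root distribution to one with EOS probability $1-\varepsilon'$. This has length at most $2$.
2. Move all other states to their target distributions. This has length at most $2T\varepsilon'$.
3. Move the root to its target distribution. This has length at most $2$.

Letting $\varepsilon'\to0$ shows that $\Phi_R$ has oscillation at most $4\bar A$, and $\Phi_R-J_R$ has oscillation at most $4\delta$. The second bound and the monotonicity of $\Phi$ give the accuracy claim.

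With added prompts, $\Phi+\Phi_{\rm added}$ is nondecreasing, and $\Phi_{\rm added}$ has oscillation at most $4\bar A\varepsilon$. This gives the remaining claim. ∎

### A.2 Proof of Theorem 4.2(b1)

**Lemma A.1** (cf. Leshno et al., 1993). If $\varphi:\mathbb R\to\mathbb R$ is smooth, bounded and nonconstant, the functions $\varphi(v\cdot\theta+c)$ span a $C^1$-dense subspace on every closed ball.

*Proof.* Difference quotients in $v$ converge in $C^1$. Differentiating $n$ times at $v=0$ shows that the closed span contains $\varphi^{(n)}(c)$ times every monomial of degree $n$. Since $\varphi$ is not a polynomial, $\varphi^{(n)}(c)\ne0$ for some $c$. Polynomials are $C^1$-dense. ∎

Let $\mathcal K$ be the $C^1$ closure of the positive multiples of log-linear fields. Taking unions of prompt sets shows that $\mathcal K$ is a closed convex cone.

**Step 1: $\mathcal K$ contains all smooth gradient fields.** Let $\psi\ge0$ be smooth with compact support, and let $S>0$. The field

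$$\Big(\int\psi(y)\,k\big(S(v\cdot\theta-y)\big)\,dy\Big)Sv=\Big(\int\psi(v\cdot\theta-u/S)\,k(u)\,du\Big)v$$

is a limit of nonnegative Riemann sums of gate fields. As $S\to\infty$, it converges in $C^1$ to $(\int k)\,\psi(v\cdot\theta)v$.

Replacing $v$ by $-v$ and reflecting $\psi$ gives the negative of this field. On a bounded interval, every smooth function is a difference of two such $\psi$. So $\mathcal K$ contains the gradient of every smooth function of $v\cdot\theta$.

Powers of linear forms span the polynomials, and polynomials are $C^2$-dense. This proves Step 1.

**Step 2: Removing the gradient part of a non-closed form.** Choose $R$ with $d\omega_R\ne0$. Softmax is a surjective submersion, so the pullback of $\omega_R$ to logit space is not closed. On some affine plane of logits it therefore equals

$$P\,dz_1+Q\,dz_2,\qquad (\partial_2P-\partial_1Q)(0,0)\ne0.$$

The function $P$ is bounded. Also $|Q|\le\bar A\sum_{s,a}|\partial_2\pi(a|s)|$. Each softmax probability is log-concave along a line of logits, so its total variation along that line is at most $2$. Hence

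$$U(z_1,z_2)=\int_0^{z_2}Q(z_1,y)\,dy$$

is bounded. Put $\tilde P=P-\partial_1U$. Then $P\,dz_1+Q\,dz_2-dU=\tilde P\,dz_1$, and $\partial_2\tilde P(0,0)\ne0$.

**Step 3: Producing every field.** For arbitrary $e,v\in\mathbb R^d$ and $b,c\in\mathbb R$, substitute $z_1=b+\varepsilon' e\cdot\theta$ and $z_2=v\cdot\theta+c$. This defines a log-linear prompt. By Step 1 we may subtract the gradient of $U(z_1,z_2)$ from its field and remain in $\mathcal K$. Dividing by $\varepsilon'$ and letting $\varepsilon'\downarrow0$ gives

$$\tilde P(b,v\cdot\theta+c)\,e\in\mathcal K.$$

Integrating over $b\in[0,b_0]$ gives $\varphi(v\cdot\theta+c)\,e\in\mathcal K$, where

$$\varphi(y)=\int_0^{b_0}P(b,y)\,db-U(b_0,y)+U(0,y).$$

This function is smooth and bounded, and $\varphi'(0)\ne0$ for small $b_0>0$. Since $e$ is arbitrary, $\mathcal K$ contains the linear span of these fields. Lemma A.1 completes the proof. ∎

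### A.3 Proof of Theorem 4.2(b2), (b3) and Corollary 4.3

Density alone is insufficient here, because the field it supplies from prompts of small weight may be much weaker than that of the original task. We use it only to make two new parameters $\xi=(\xi_1,\xi_2)$ rotate. Define

$$m(\xi)=(1-\|\xi\|^2)\,\xi+(-\xi_2,\xi_1).$$

**Lemma A.2 (Ratchet).** Let $0<k(u)\le Ke^{-|u|}$ and $k(0)\ge k_0>0$. Given $M,\nu,D>0$, put $B=2M/k_0$. Choose $\ell>0$ with

$$7\nu\ell<M,\qquad 32\ell BK\le\nu.$$

Let $N=\lceil D/\ell\rceil$ and $S\ge1/\ell$, and define

$$f(u)=B\sum_{j=0}^Nk\big(S(u-j\ell)\big),\qquad u_\pm=y\pm\ell\xi_1.$$

Consider a $C^1$ path starting from $y=0$, $\xi=(0,1)$ and satisfying

$$\dot\xi=\nu\big(m(\xi)+e(t)\big)+\ell\big(f(u_+)-f(u_-)\big)(1,0),\qquad \dot y=f(u_+)+f(u_-)+b(t).$$

Assume that $\|e\|\le1/8$ whenever $\|\xi\|\le2$, and that $b\ge-M$ whenever $y\le D+3\ell$. Then, for as long as these assumptions hold, $y\ge0$, and $y\ge D$ once $t\ge13N/\nu$.

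The terms involving $f$ are exactly the field of $2(N+1)$ gate prompts with logits $S(u_\pm-j\ell)$, each of weight $B/S$.

*Proof.* **Step 1: The rotation persists.** We have $0<f\le2BK/(1-e^{-1})\le4BK$. Hence $\|\dot\xi-\nu m(\xi)\|\le\nu/4$ while $\|\xi\|\le2$.

The radial component of $m$ is $3/8$ at radius $1/2$ and $-6$ at radius $2$. So $\xi$ stays in the annulus between these radii. There its speed is below $7\nu$ and its angular speed is at least $\nu/2$. Every time interval of length $13/\nu$ thus contains a time with $\xi_1\ge1/2$ and a time with $\xi_1\le-1/2$.

**Step 2: Each level is crossed only upward.** Suppose $u_+=j\ell$ with $0\le j\le N$. Then $y\le D+3\ell$, so

$$\dot u_+\ge Bk_0-M-7\nu\ell>0.$$

The same holds for $u_-$. Both start at zero, so both stay nonnegative, and so does $y=(u_++u_-)/2$. Moreover, the integers $n_\pm=\min\{N,\lfloor u_\pm/\ell\rfloor\}$ never decrease.

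**Step 3: Each turn gains a level.** When $\xi_1\ge1/2$, we have $u_+\ge u_-+\ell$, and so $n_+\ge\min\{N,n_-+1\}$. When $\xi_1\le-1/2$, the symmetric inequality holds. Hence $\min\{n_+,n_-\}$ increases in every interval of length $13/\nu$ until it equals $N$. From then on $y\ge N\ell\ge D$. ∎

**Proof of (b2).** By slightly moving the goal and shrinking $\varepsilon$ if necessary, assume $\theta_{\rm goal}\ne\theta_{\rm start}$. After a rigid change of coordinates, $\theta=(y,\zeta)$, the start is $(0,0)$, and the goal is $(D,0)$.

Let $r=\varepsilon/(2\sqrt d)$. Let $M-1$ bound the norm of the original task's field on the box

$$-r\le y\le D+r,\qquad\|\zeta\|_\infty\le r.$$

We add three groups of prompts.

- By (b1), there are log-linear prompts of total weight $\varepsilon/2$, depending only on $\xi$, whose field is $\nu(m+e)$ for some $\nu>0$, with $\|e\|\le1/8$ on the disc of radius $2$.
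- Add the gate prompts of Lemma A.2, with $k_0=k(0)$ and with $\ell\le r/6$ as a further condition.
- Add gate prompts of weight $B/S$ with logits $S(r-\zeta_j)$ and $S(r+\zeta_j)$ for each $j$, and one with logit $S(D+r-y)$.

The last group consists of one prompt for each face of the box except $y=-r$. On its own face, each pushes inward with force $Bk(0)=2M$. On the face $\zeta_j=\pm r$, the opposite gate contributes at most $BKe^{-2Sr}$. On the face $y=D+r$, we have $u_\pm\ge N\ell+r/2$, so the ratchet contributes at most $4BKe^{-Sr/2}$. For large $S$, the field therefore points strictly inward on all these faces.

For $y\le D+3\ell$, the gate with logit $S(D+r-y)$ exerts force at most $BKe^{-Sr/2}\le1$ when $S$ is large. Thus $b\ge-M$ inside this part of the box, and Lemma A.2 applies up to the first exit time. It gives $y\ge0$, which rules out the remaining face. The trajectory never exits.

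For $t\ge13N/\nu$ we obtain $D\le y\le D+r$ and $\|\zeta\|_\infty\le r$. Hence $\|\theta-\theta_{\rm goal}\|\le\varepsilon/2$. The number of gate prompts does not depend on $S$, so their total weight is at most $\varepsilon/2$ for large $S$. ∎

**Proof of (b3).** Apply (b2), with a sufficiently small tolerance, to a single gate prompt with logit $\theta\in\mathbb R$. Take the start large and positive and the goal large and negative. ∎

**Proof of Corollary 4.3.** Apply (b2) with $\varepsilon/2$, and fix an arrival time $t_*$. Write $\theta$ for all $d+2$ parameters. Up to time $t_*$, the trajectory lies in an open cube $(-r_0,r_0)^{d+2}$.

For sampled updates, stop the iterates when they leave the cube. The noise accumulated by time $t_*$ is a martingale whose variance is of the order of the learning rate. Doob's and Grönwall's inequalities give uniform convergence in probability to the flow.

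For natural gradient, add one prompt for each coordinate $\theta_l$ and each integer $|j|\le n^2(r_0+1)$. It has no correct response, root EOS logit $n\theta_l-j/n$, and all other logits zero. Give these prompts a common weight $w_n$, with total $\varepsilon/2$. They leave $F$ unchanged and add to the Fisher matrix a diagonal matrix with entries

$$w_nn^2\sum_jq'(n\theta_l-j/n)=w_nn^3(1+o(1)),$$

uniformly on the cube, because $\int q'=1$. Since $w_nn^3\to\infty$, the whole Fisher matrix is $w_nn^3(I+o(1))$. After rescaling time, the natural-gradient field converges uniformly to $F$. Grönwall's inequality applies again. ∎

### A.4 Proof of Theorem 4.4

For parts 1–3, let the verifier accept a single response with at least two tokens. Write $p_i=\pi(\cdot|s_i)$, $q_i=p_i(a_i)$ and $g_i=g(p_i,a_i)$. The distributions $p_i$ vary independently. The token $a_0$ can be any token other than EOS, and $a_1$ can be any token.

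**Part 1.** Here $\omega_R=(\prod_ig_i)\,d(\prod_iq_i)$. It is closed exactly when $\sum_id\log g_i$ is pointwise a multiple $\beta$ of $\sum_id\log q_i$. Comparing components gives $d\log g_i=\beta\,d\log q_i$ for each $i$.

For $i=0$, this shows that $\beta$ depends only on $(p_0,a_0)$. For $i=1$, it depends only on $(p_1,a_1)$. So $\beta$ is constant, and $g(p,a)=c_ap(a)^\beta$. The bound $g\le1$ forces $\beta\ge0$ and $c_a\le1$.

Conversely, for such a clock and any verifier,

$$\omega_R=\frac1{1+\beta}\,d\sum_\tau R(\tau)\Big(\prod_ic_{a_i}\Big)\pi(\tau)^{1+\beta}.$$

**Part 2.** Now $\omega_R=\pi(\tau)\sum_i(\prod_{j\ge i}g_j)\,d\log q_i$. Equating mixed derivatives in $p_0$ and $p_1$ gives

$$g_0\,(d\log q_1+d\log g_1)=d\log q_1.$$

The right side is nonzero, and only $g_0$ depends on $(p_0,a_0)$. So $g$ has a single constant value on tokens other than EOS. Taking $a_1\ne{\rm EOS}$ shows that this value is one.

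**Part 3.** The same comparison gives $w(p_0)=w(p_1)$ for all $p_0,p_1$. If $w$ is constant, then $\omega_R=w\,dJ_R$.

**Part 4.** Average the normalized group advantage over the other members of the group, taking it to be zero when all rewards agree. The result is $\alpha_+(J_R)$ on correct responses and $-\alpha_-(J_R)$ on incorrect ones. Both $\alpha_\pm$ are polynomials, positive on $(0,1)$, and $\alpha_+(0)>0=\alpha_+(1)$.

Without the length factor, $\omega_R=(\alpha_++\alpha_-)(J_R)\,dJ_R$, which is closed. With it,

$$\omega_R=\alpha_+(J_R)\,dX-\alpha_-(J_R)\,dY,\qquad X=\mathbb E\frac{R}{|\tau|},\quad Y=\mathbb E\frac{1-R}{|\tau|}.$$

Choose a verifier with an incorrect response and two correct responses of different lengths. Let the tangent vector $u$ move probability between these two correct responses. Then $dJ_R(u)=dY(u)=0$ and $dX(u)\ne0$. For any $v$,

$$d\omega_R(v,u)=\alpha_+'(J_R)\,dJ_R(v)\,dX(u).$$

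This is not identically zero, since $\alpha_+$ is nonconstant. ∎

### A.5 Proof of Theorem 4.5

Let $\omega$ be the form of $A^{\rm full}$ on the policy space of the whole task. Then $L_\pi(\pi')-\eta_\pi(\pi)=\omega(\pi'-\pi)$, with $\omega$ evaluated at $\pi$.

Write $\pi\rightsquigarrow\pi'$ if a nonempty finite chain of certified steps with $\alpha<\alpha_0$ leads from $\pi$ to $\pi'$. This relation is transitive. It is also open, because each step is defined by strict inequalities between continuous functions.

A compact piecewise smooth path $c$ with $\omega(\dot c)$ bounded below by a positive constant yields such a chain. Indeed, on a fine partition each gain is of first order in the step size, while each penalty is of second order.

**Step 1: Nondegeneracy.** Split the prompts into two groups, each containing one of the two given prompts. The policy space becomes $\Pi_1\times\Pi_2$, with $\omega=\omega_1+\omega_2$. Let $V$ be the frozen-clock value function, equal to $R$ on complete responses.

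In a given prompt, take a deepest state below which both rewards occur. One of its children has $V>0$ and another has $V=0$. Moving probability between them shows that $\omega_j$ vanishes nowhere.

Next, let $a$ begin a correct response of length at least two. Let $p$ be the root distribution, and $p'$ the distribution at the state $s'$ reached by $a$. Take tangent vectors $u$ at $p$ and $v$ at $p'$. When $p$ is uniform we have $dg(p)=0$, and direct differentiation gives

$$d\omega_j(u,v)=-\mu_x\,g(p)\,u(a)\,\partial_vg(p')\sum_{a'}p'(a')V(s'a').$$

This is nonzero for suitable $u,p',v$. The form is real analytic, so $\Omega_j=\{d\omega_j\ne0\}$ is open and dense in $\Pi_j$.

**Step 2: Improvement cycles.** Let $\pi_1\in\Omega_1$ and $\pi_2\in\Pi_2$. Choose a curve $e$ in $\Pi_2$, defined near zero, with $e(0)=\pi_2$ and $\omega_2(\dot e)=1$.

By Stokes' theorem, there are arbitrarily short loops $c:[0,1]\to\Pi_1$ based at $\pi_1$ for which $W(t)=\int_0^t\omega_1(\dot c)$ satisfies $W(1)>0$. For a short enough loop, the path

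$$t\mapsto\big(c(t),\,e(tW(1)-W(t))\big)$$

is defined and closed. Along it, $\omega$ takes the constant value $W(1)>0$. Hence $(\pi_1,\pi_2)\rightsquigarrow(\pi_1,\pi_2)$. By symmetry, every point of

$$Z=(\Omega_1\times\Pi_2)\cup(\Pi_1\times\Omega_2)$$

reaches itself.

**Step 3: From cycles to all policies.** By openness, each point of $Z$ reaches, and is reached from, all nearby points. The set $Z$ is connected, so any two of its points reach each other.

Since $\omega$ vanishes nowhere, every policy has a nonempty open set of successors and a nonempty open set of predecessors. Both sets meet the dense set $Z$. Transitivity completes the proof. ∎

### A.6 Proof of Theorem 4.6

**Part 1.** Let $G(\theta)=\eta_{\pi_\theta}(\pi_\theta)$. Since $1-e^{-z}\le z$, we have $J-\delta\le G\le J$ along training. Differentiating gives

$$\nabla G=F-\kappa\,\mathbb E\Big[R\,\Gamma(0,|\tau|)\sum_i\nabla\mathcal H(\pi_\theta(\cdot|s_i))\Big].$$

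The derivative of $\mathcal H(p)$ in the logit of $a$ is $-p(a)(\log p(a)+\mathcal H(p))$. As Zeng et al. observe, the absolute values of these derivatives sum to at most $2\mathcal H(p)$. Thus $\|\nabla G-F\|\le2\delta$, and

$$\dot G\ge\|F\|^2-2\delta\|F\|\ge-\delta^2.$$

Integrating proves the claim.

**Part 2.** Let $h(u)$ be the entropy of the distribution with EOS logit $u$ and all other logits zero. It is smooth, bounded and nonconstant.

*Step 1: A rotation with speed of order $\kappa$.* Consider a prompt on which every response is correct. Let the EOS logit be $z_1$ at the root and $z_2$ at every second state, with all other logits zero. The second token's update has mean zero. For both rules the field is

$$e^{-\kappa h(z_1)}q'(z_1)\big(1-e^{-\kappa h(z_2)}\big)\nabla z_1=\kappa\,q'(z_1)h(z_2)\nabla z_1+O(\kappa^2).$$

Take $z_1=\varepsilon'e\cdot\xi$ and $z_2=v\cdot\xi+c$. The coefficient of $\kappa$, divided by $\varepsilon'$, tends to $q'(0)h(v\cdot\xi+c)e$ as $\varepsilon'\to0$. By Lemma A.1, a finite positive combination of these coefficients is within $1/16$ of $m$ on the disc of radius $2$.

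Fix this family, which does not depend on $\kappa$, and scale its total weight to $\varepsilon/4$. For small $\kappa$, its field is $\nu(m+e)$ with $\|e\|\le1/8$ and $\nu=\kappa\nu_0\le1$. The constant $\nu_0>0$ depends only on $\varepsilon$ and $|\mathcal V|$.

*Step 2: The ratchet.* Here $k(u)=e^{-\kappa h(u)}q'(u)\le1/4$. So $K$ and $k_0$ can be chosen independently of small $\kappa$.

Choose $z_0>0$ with $q(z_0)\ge1-\varepsilon/2$ and $q(-z_0)\le\varepsilon/2$. Add one gate prompt of weight one with logit $z_0-\nu y$. Its force on $y$ is at least $-\nu$. Apply Lemma A.2 with

$$M=\nu,\qquad D=2z_0/\nu,\qquad\ell=\min\{1/8,\;k_0/(64K)\}.$$

The ratchet prompts have total weight

$$\frac{2(N+1)B}{S}\le\frac4{k_0S}\Big(\frac{2z_0}{\ell}+2\Big).$$

This is at most $\varepsilon/4$ for some $S\ge1/\ell$ independent of $\kappa$.

The initial accuracy is at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. From time $13N/\nu=O(\kappa^{-2})$ onward, $y\ge D$ and the accuracy is at most $\varepsilon$.

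*Step 3: Normalization.* All logit gradients are bounded by a constant $C_1$ independent of $\kappa$. Rescaling the parameters makes them at most one and multiplies time by $C_1^2$. Renormalizing the weights multiplies time by at most $2$. ∎

### A.7 Proof of Theorem 4.7

**Step 1: Recomputing the clock.** Convexity gives

$$z^{1+\beta}-y^{1+\beta}\ge(1+\beta)\,y^\beta(z-y).$$

Set $z=\pi'(\tau|x)$ and $y=\pi(\tau|x)$, multiply by $\mu_xR_x(\tau)$, and sum. This proves the first inequality. It is the standard minorization argument (Hunter and Lange, 2004).

Along frozen-clock improvements we therefore have $J(\pi_n)\ge\Psi(\pi_n)\ge\Psi(\pi_0)$. Jensen's inequality, conditional on $R=1$, gives the stated accuracy bound.

**Step 2: The effective horizon.** We adapt the telescoping argument of Zeng et al. For every token $a$,

$$\beta\bar\rho_\pi(s)\le1-\max_{a'}\pi(a'|s)^\beta\le1-\pi(a|s)^\beta.$$

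Hence, along every response and from every starting position $j$,

$$\sum_{i\ge j}\Gamma_\pi(j,i)\,\bar\rho_\pi(s_i)\le1/\beta. \tag{2}$$

**Step 3: The surrogate error.** For a function $U$ on prefixes, define

$$\mathcal DU(s)=\sum_a(\pi'-\pi)(a|s)\,\pi(a|s)^\beta\,U(sa).$$

Let $V\in[0,1]$ be the frozen-clock value function of $\pi$. Then $|\mathcal DV|\le\alpha\bar\rho_\pi$. Let

$$W(s_j)=\mathbb E_\pi\Big[\sum_{i\ge j}\Gamma_\pi(j,i)\,\mathcal DV(s_i)\,\Big|\,s_j\Big],$$

with $W=0$ on complete responses. By definition of the surrogate, $L_\pi(\pi')-\eta_\pi(\pi)=\mathbb E\,W(s_0)$. By (2), $|W|\le\alpha/\beta$, and so $|\mathcal DW|\le2\alpha^2\bar\rho_\pi/\beta$.

Telescope $\Gamma_\pi(0,i)V(s_i)$ and then $\Gamma_\pi(0,i)W(s_i)$ under $\pi'$. This gives

$$\eta_\pi(\pi')-\eta_\pi(\pi)=\mathbb E_{\pi'}\sum_i\Gamma_\pi(0,i)\,\mathcal DV(s_i)=\mathbb E\,W(s_0)+\mathbb E_{\pi'}\sum_i\Gamma_\pi(0,i)\,\mathcal DW(s_i).$$

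By (2), the last term has absolute value at most $2\alpha^2/\beta^2$. ∎
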